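\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Exact and stable subspace recovery by Tyler's M-estimator:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $N$ points in $\R^D$, many of which lie in a $d$-dimensional subspace, when does Tyler's iteration find that subspace? The known answers are sufficient conditions: an inlier fraction of at least $d/D$, together with general position or uniqueness of the densest subspace. We give a necessary and sufficient condition. For every spanning data set and every initialization the iterates converge, and the range of the limit is given by an explicit finite rule that depends only on the linear dependencies among the points. The same rule gives the exact rate of recovery, which can be geometric, polynomial, or the reciprocal of any iterated logarithm. We also characterize, by two counting inequalities, the data sets for which recovery survives small noise, and we bound the effect of the noise with an optimal exponent.

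\medskip\noindent\emph{Keywords:} M-estimator, subspace recovery, robust statistics, densest subspace.
\end{abstract}

\section{Introduction}
Robust subspace recovery asks for a subspace that contains an unusually large share of a data set, the other points being outliers. Zhang \cite{Zhang} showed that Tyler's iteration solves this problem when the inlier fraction exceeds $d/D$ and the inliers and the projected outliers are in general position. Lerman and Zhang \cite{LZ} weakened these hypotheses, but still require that no other proper subspace be as dense as the one sought. In this work we drop all such hypotheses. We determine which subspace the iteration finds, how fast it finds it, and when the answer is stable under noise.

\subsection{Notation and conventions}
The data $\sX=(x_i)_{i\in E}$, $E=\{1,\dots,N\}$, are nonzero vectors that span $\R^D$. Repeated points are allowed and are counted with multiplicity. For $A\subset E$, $\spn A$ is the span of the corresponding points and $\rk A$ is its dimension. The \emph{density} of a nonzero subspace $L$ is $|\sX\cap L|/\dim L$. The largest density is denoted by $\mu$, and a subspace that attains it is called \emph{densest}. Minimality of subspaces refers to inclusion.

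We write $\Pi_L$ for the orthogonal projector onto $L$, $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, $M^+$ for the pseudoinverse, $\preceq$ for the semidefinite order, and $\log_j$ for the $j$-fold iterated logarithm. The letters $c,C$ denote positive constants that may change from line to line. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $c\le f/g\le C$ eventually.

\subsection{Tyler's M-estimator}
Starting from a positive definite $\Sigma^{(0)}$, Tyler's iteration \cite{Tyler} is
\begin{equation}\label{eq:tyler}
\Sigma^{(k+1)}=\sum_{i}\frac{x_ix_i^T}{x_i^T(\Sigma^{(k)})^{-1}x_i}\Big/\tr\Big(\sum_{i}\frac{x_ix_i^T}{x_i^T(\Sigma^{(k)})^{-1}x_i}\Big).
\end{equation}
If every proper nonzero subspace has density less than $N/D$, then \eqref{eq:tyler} has a unique positive definite fixed point, Tyler's M-estimator; see \cite{KT} and \cite[Theorem 1.2]{Zhang}. We say that the iteration \emph{recovers} $L_*$ if $\Sigma^{(k)}$ converges to a matrix with range $L_*$.

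We now describe the subspace that is recovered. Section~\ref{sec:prelim} checks that the definitions make sense. There is a largest densest subspace $V_1$. Put two points of $V_1$ in the same \emph{block} if they lie in the same densest subspaces. Order the set $P$ of blocks by letting $a\le b$ if every densest subspace that contains $b$ contains $a$. Set $r_a=|a|/\mu$.

Let $H_1=\R^P$, with the inner product $\langle y,y'\rangle=\sum_ar_ay_ay'_a$. Let $R_1$ be the family of linear forms $y\mapsto y_a-y_b$, where $b$ covers $a$ (that is, $a<b$ with no block in between). For $j=1,2,\dots$, as long as $R_j\neq\emptyset$, let
\begin{equation}\label{eq:qp}
v_j=\argmin\{\langle v,v\rangle:\ v\in H_j,\ \alpha(v)\ge1\text{ for all }\alpha\in R_j\},
\end{equation}
and let $Q_j=\{\alpha\in R_j:\alpha(v_j)=1\}$. A \emph{multiplier} is a nonnegative vector $(\theta_\alpha)_{\alpha\in Q_j}$ such that $\langle v_j,\cdot\rangle=\sum\theta_\alpha\alpha$ on $H_j$. Let $S_j$ be the union of the supports of all multipliers, and put
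\begin{equation}\label{eq:next}
H_{j+1}=\{y\in H_j:\alpha(y)=0\text{ for all }\alpha\in S_j\},\qquad R_{j+1}=Q_j\setminus S_j .
\end{equation}
The procedure stops after $m\le D-1$ steps, and we set $v_j=0$ for $j>m$. Define
\[
L(\sX)=\text{the span of the blocks $a$ for which $(v_1(a),v_2(a),\dots)$ is lexicographically largest.}
\]
Which blocks are selected depends only on the ranks of the subsets of $\sX$.

\begin{thm}\label{thm:main}
For every $\sX$ and every $\Sigma^{(0)}$, the sequence \eqref{eq:tyler} converges to a matrix $\hat\Sigma$ with $\im\hat\Sigma=L(\sX)$. Thus the iteration recovers $L_*$ if and only if $L_*=L(\sX)$.

The subspace $L(\sX)$ is densest, and it is a direct sum of minimal densest subspaces. In particular, $L_*$ is recovered whenever
\begin{equation}\label{eq:simple}
\frac{|\sX\cap L|}{\dim L}\le\frac{|\sX\cap L_*|}{\dim L_*}\quad\text{for all }L\ne\{0\},\text{ with equality only if }L\supset L_* ,
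\end{equation}
and in that case $\hat\Sigma$ is Tyler's M-estimator of $\sX\cap L_*$ inside $L_*$.
\end{thm}

Condition \eqref{eq:simple} already covers the recovery theorems of \cite{Zhang,LZ}. The programs \eqref{eq:qp} settle the remaining case of several minimal densest subspaces, and the outcome does not depend on the initialization. Since $\mu\ge N/D$, an inlier fraction of at least $d/D$ is necessary.

To state the rate, project the points outside $V_1$ onto $V_1^\perp$ and repeat the construction until no points remain. This divides the data into \emph{layers} $E_1,\dots,E_s$, with maximal densities $\mu=\mu_1>\dots>\mu_s$. Each layer has its own blocks, numbers $r_a=|a|/\mu_t$, and vectors $v_j$. For a block $a$ of layer $t$, put
\[
\phi_a(k)=\mu_t^k\;k^{v_1(a)}\,(\log k)^{v_2(a)}\,(\log\log k)^{v_3(a)}\cdots .
\]
The $r_a$ are integers with sum $D$. List the functions $\phi_a$ in decreasing order of growth, each repeated $r_a$ times, as $\phi_{(1)},\dots,\phi_{(D)}$. For $k\geq1$, $\Sigma^{(k)}$ is the trace normalization of $\sum_iw_i^{(k)}x_ix_i^T$, where
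\begin{equation}\label{eq:weights}
w_i^{(1)}=\frac1{x_i^T(\Sigma^{(0)})^{-1}x_i},\qquad
w_i^{(k+1)}=\frac{1}{x_i^T\big(\sum_jw_j^{(k)}x_jx_j^T\big)^{-1}x_i}.
\end{equation}

\begin{thm}\label{thm:rate}
For every $\sX$ and every $\Sigma^{(0)}$, the following hold as $k\to\infty$.
\begin{enumerate}
\item[(a)] For every block $a$ and every $i\in a$, $w_i^{(k)}/\phi_a(k)$ has a finite positive limit.
\item[(b)] $\lambda_n(\Sigma^{(k)})\asymp\phi_{(n)}(k)/\phi_{(1)}(k)$ for $1\le n\le D$.
\item[(c)] Suppose that $d=\dim L(\sX)<D$, and let $L_k$ be the span of the top $d$ eigenvectors of $\Sigma^{(k)}$. Then, for some $C>0$,
\[
\tr\big(\Pi_{L(\sX)^\perp}\Sigma^{(k)}\big)\sim C\,\frac{\phi_{(d+1)}(k)}{\phi_{(1)}(k)},\qquad
\|\Pi_{L_k}-\Pi_{L(\sX)}\|=O\Big(\frac{\phi_{(d+1)}(k)}{\phi_{(1)}(k)}\Big).
\]
\end{enumerate}
\end{thm}

For example, there are eight points in $\R^4$ for which the trace in (c) decays like $1/\log k$, and sixteen points in $\R^8$ for which it decays like $1/\log\log k$.

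Exact recovery does not imply stability under noise, even under the hypotheses of \cite{LZ}. Theorem~\ref{thm:stable} gives the necessary and sufficient condition for stability.

\subsection{Previous works}
We refer to \cite{LM} for a survey of robust subspace recovery, and to Hardt and Moitra \cite{HM} for the computational significance of the threshold $d/D$. The starting point of this paper is \cite[Theorem 1.1]{Zhang}. The strongest recovery theorem for \eqref{eq:tyler} that we know of is \cite[Theorem 4]{LZ}. It assumes that the inlier fraction is at least $d/D$ and that $L_*$ is strictly denser than every other proper nonzero subspace. Theorem~\ref{thm:main} shows that the second assumption is not necessary and gives its exact replacement.

Holmes \cite{Holmes} treats the case of \cite{LZ} in which the fraction equals $d/D$. In our terms this is a single layer with two blocks. He proves the rate $1/k$, with finer expansions than ours, and analyzes transverse perturbations. The case of several blocks is left there as a conjecture. The related paper \cite{SI} proves that the weighted least squares operator defined by \eqref{eq:weights} converges for all data, ties included. That operator does not record the relative weights of independent subspaces, on which the range of $\hat\Sigma$ depends.

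Tyler's iteration is an instance of operator scaling \cite{FM}. The layers and blocks form the principal partition of a matroid \cite{Fuj}. The role of such partitions in divergent scaling algorithms is studied in \cite{HHS,HS}, and Wang \cite{Wang} proves a sharp $O(1/k)$ bound on the marginal error of the Sinkhorn algorithm.

The vectors $v_j$ are not new. Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP} introduced $v_1$ as the weight grading of a directed acyclic graph, together with its iteration, and described quiver gradient flows by iterated logarithms up to a bounded error. Soudry et al.\ \cite{Soudry} found a similar hierarchy for gradient descent on separable data. Lemma~\ref{lem:flow} is a version of these results with a convergent remainder, and it follows their strategy of changing time and recursing. Our task is to find the graph hidden in a point configuration and to reduce \eqref{eq:tyler} to its flow. For this we use the Cauchy--Binet potential, as in \cite{Barthe,HM}. The descent estimate, the greedy proof of coercivity, and the splitting into block means appear for two blocks in \cite[Section 2]{Holmes}.

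\subsection{Structure of this paper}
Section~\ref{sec:prelim} collects background on blocks, leverages and nonexpansive dynamics. Section~\ref{sec:proof} proves Theorems~\ref{thm:main} and~\ref{thm:rate} and states the stability theorem. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} lists open questions. The longer technical arguments are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Densest subspaces and blocks}\label{sec:blocks}
Every $A\subset E$ satisfies $|A|\le\mu\rk A$. Call $A$ \emph{tight} if equality holds. The nonempty tight sets are exactly the sets $\{i:x_i\in L\}$ with $L$ densest, and each of them spans its $L$. The function $\mu\rk A-|A|$ is nonnegative and submodular, so unions and intersections of tight sets are tight. Hence there is a largest tight set $E_1$, with span $V_1$.

The smallest tight set containing a block $b$ is $\bigcup_{a\le b}a$. It follows that the tight sets are exactly the unions of the down-sets of $P$. We identify a set of blocks with its union. Then
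\begin{equation}\label{eq:rank}
\rk I=\sum_{a\in I}r_a\quad\text{for every down-set $I$}.
\end{equation}
In particular each $r_a$ is a difference of two ranks, and so an integer. The minimal blocks span the minimal densest subspaces, and by \eqref{eq:rank} these subspaces are linearly independent.

Let $V_0=\{0\}$, $V_t=\spn(E_1\cup\dots\cup E_t)$ and $U_t=V_t\cap V_{t-1}^\perp$. For $i\in E_t$ let $\bar x_i=\Pi_{U_t}x_i\neq0$. By construction $U_t$ is densest for $(\bar x_i)_{i\in E_t}$, with density $\mu_t$. We have $\mu_{t+1}<\mu_t$, since otherwise $U_t\oplus U_{t+1}$ would have density at least $\mu_t$ at stage $t$.

\subsection{The quadratic programs}
The recursion \eqref{eq:qp}--\eqref{eq:next} can be started from any finite indexed family $R_1$ of linear forms on a Euclidean space $H_1$, provided that some vector makes all the forms positive. Call such a family \emph{feasible}. The family of covering relations is feasible, as a linear extension of $P$ shows.

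\begin{lemma}\label{lem:qp}
If $R_j$ is nonempty and feasible on $H_j$, then some multiplier has support exactly $S_j$, $\dim H_{j+1}<\dim H_j$, and $R_{j+1}$ is feasible on $H_{j+1}$.
\end{lemma}
\begin{proof}
Multipliers exist by the Karush--Kuhn--Tucker conditions. An average $\theta$ of finitely many of them has support $S_j$. As $v_j\ne0$, $S_j$ is nonempty, so $v_j\notin H_{j+1}$. Suppose that $R_{j+1}$ is not feasible. By Gordan's alternative, a nontrivial nonnegative combination $\sum_{R_{j+1}}\nu_\alpha\alpha$ vanishes on $H_{j+1}$. On $H_j$ it therefore equals some $\sum_{S_j}\nu'_\alpha\alpha$. For small $\delta>0$, $\theta+\delta(\nu-\nu')$ is then a multiplier whose support is not contained in $S_j$, a contradiction.
\end{proof}

For the covering relations, each $H_j$ with $j\le m$ contains the constants and the nonconstant vector $v_j$. Hence $m\le|P|-1\le D-1$.

\subsection{Leverages}
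For weights $w_i\ge0$ and $M=\sum w_ix_ix_i^T$, the \emph{leverage} of $i$ is $\ell_i=w_ix_i^TM^+x_i$. For $\theta>0$,
\begin{equation}\label{eq:lev}
\ell_i\le\theta\iff w_ix_ix_i^T\preceq\theta M .
\end{equation}
Draw a basis $B\subset E$ of $\im M$ at random, with probability proportional to $c_B\prod_{i\in B}w_i$, where $c_B>0$ is the Gram determinant of $B$. Differentiating the Cauchy--Binet formula gives
\begin{equation}\label{eq:marginal}
\ell_i=\Pr(i\in B).
\end{equation}
In particular $\ell_i\le1$ and $\sum_i\ell_i=\operatorname{rank}M$.

We also use two elementary estimates. If $L'$ is spanned by the top $d$ eigenvectors of $\Sigma\succeq0$, $\lambda_d(\Sigma)>0$, and $\dim L=d$, then
\begin{equation}\label{eq:angle}
\|\Pi_{L'}-\Pi_L\|=\|\Pi_{L^\perp}\Pi_{L'}\|\le\|\Pi_{L^\perp}\Sigma\|/\lambda_d(\Sigma).
\end{equation}
If a smooth coercive function $F$ has positive definite Hessian everywhere and minimizer $p_*$, then
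\begin{equation}\label{eq:errorbound}
|\nabla F(p)|\ge c\min(|p-p_*|,1).
\end{equation}
Indeed, $F$ is strongly convex on the unit ball around $p_*$, and its derivative increases along rays from $p_*$.

\subsection{Nonexpansive dynamics}
In the coordinates $u_i=\log w_i$, the iteration \eqref{eq:weights} is $u^{(k+1)}=\Phi(u^{(k)})$, where
\[
\Phi(u)_i=-\log\big(x_i^TM(u)^{-1}x_i\big)=u_i-\log\ell_i(u),\qquad M(u)=\sum_ie^{u_i}x_ix_i^T .
\]
The map $\Phi$ preserves the coordinatewise order and commutes with adding constants. It is therefore nonexpansive in the maximum norm \cite{CT}.

An \emph{approximate trajectory} of a nonexpansive map $\Phi$ is a sequence $(u^{(k)})_{k\ge k_0}$ whose errors $u^{(k+1)}-\Phi(u^{(k)})$ are absolutely summable. An approximate trajectory of a smooth convex function $K$ is a locally absolutely continuous curve $y$ on some $[t_0,\infty)$ whose error $\dot y+\nabla K(y)$ is integrable. A trajectory is \emph{exact} if the error is zero. Along an exact trajectory $|\nabla K|$ is nonincreasing, so exact trajectories exist for all later times.

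\begin{lemma}\label{lem:compare}
In either setting, any two approximate trajectories stay at a bounded distance. If $\psi$ is a function of time such that $y-\psi$ converges for every exact trajectory $y$, whatever its starting time, then $y-\psi$ converges for every approximate trajectory.
\end{lemma}
\begin{proof}
By nonexpansiveness, or by monotonicity of $\nabla K$, the distance between two trajectories grows after time $T$ by at most the total size of their errors after $T$. This gives the first claim. For the second, compare $y$ with the exact trajectory that agrees with it at time $T$. The oscillation of $y-\psi$ at infinity is at most twice the total error of $y$ after $T$, which tends to $0$ as $T\to\infty$.
\end{proof}

\section{The proof of main results}\label{sec:proof}
We first prove Theorem~\ref{thm:rate}(a), from which Theorem~\ref{thm:main} and the rest of Theorem~\ref{thm:rate} follow. The proof rests on two lemmas, which are proved in the Appendix.

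The first lemma concerns data with one layer, so that $E$ is tight and $\mu=N/D$. Identify $\R^P$ with the vectors of $\R^N$ that are constant on blocks. Let $\Xi$ be the space of vectors that sum to zero on each block. For a basis $B\subset E$ of $\R^D$, write
\[
\xi(B)=\sum_{i\in B}\xi_i,\qquad \alpha_B(y)=\sum_{a\in P}(r_a-|B\cap a|)\,y_a ,
\]
and let $\sA$ be the set of the nonzero forms $\alpha_B$.

\begin{lemma}\label{lem:bases}
Assume that there is one layer.
\begin{enumerate}
\item[(a)] $R_1\subset\sA$, and every element of $\sA$ is a sum of elements of $R_1$, with repetitions allowed. The recursion \eqref{eq:qp}--\eqref{eq:next} started from $\sA$ yields the same vectors $v_j$ as the one started from $R_1$.
\item[(b)] There are bases with $\alpha_B=0$. For every nonzero $\xi\in\Xi$, one of them has $\xi(B)>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:flow}
Let $\sA$ be any feasible family on a Euclidean space, let $v_1,\dots,v_m$ be the vectors that it generates, and let $G(y)=\sum_{\alpha\in\sA}\kappa_\alpha e^{-\alpha(y)}$ with all $\kappa_\alpha>0$. For every approximate trajectory $y$ of $G$, the difference $y(t)-\sum_{j=1}^mv_j\log_jt$ converges as $t\to\infty$.
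\end{lemma}

\subsection{Theorem~\ref{thm:rate}(a): a single layer}\label{sec:one}
\begin{proof}
Take any exact trajectory of $\Phi$ and subtract $k\log\mu$ from each coordinate. The result, again denoted by $u^{(k)}$, follows the rule $u_i^+=u_i-\log(\mu\ell_i(u))$. We must show that $u^{(k)}-\sum_jv_j\log_jk$ converges.

Write $u=\xi+y$, with $\xi\in\Xi$ and $y\in\R^P$. Let $Z(u)=e^{-\sum_iu_i/\mu}\det M(u)$. Since $(\one_B-\one/\mu)\cdot u=\xi(B)-\alpha_B(y)$, the Cauchy--Binet formula reads
\begin{equation}\label{eq:Z}
Z(u)=Z_0(\xi)+\sum_{\alpha\in\sA}Z_\alpha(\xi)e^{-\alpha(y)},\qquad Z_\alpha(\xi)=\sum_{B:\,\alpha_B=\alpha}c_Be^{\xi(B)}.
\end{equation}
By Lemma~\ref{lem:bases}(b) and compactness of the unit sphere, $f_0=\log Z_0$ is coercive on $\Xi$. Its second derivative in a direction $\zeta\neq0$ is the variance of $\zeta(B)$ given $\alpha_B=0$. This is positive, by the same lemma applied to $\pm\zeta$. Let $\xi_*$ be the minimizer of $f_0$.

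Put $g=\ell(u)-\one/\mu$, and let $g_k$ be its value at $u^{(k)}$. By \eqref{eq:marginal},
\begin{equation}\label{eq:gy}
g\cdot y'=-\E\,\alpha_B(y')\qquad\text{for all }y'\in\R^P .
\end{equation}

\emph{Step 1: $\sum_k|g_k|^2<\infty$.} We have $\tr(M(u)^{-1}M(u^+))=N/\mu=D$, so $\det M(u^+)\le\det M(u)$ by the arithmetic--geometric mean inequality. Also $\log t\le t-1-(t-1)^2/(2\mu^2)$ for $0<t\le\mu$, and $\sum_ig_i=0$. Therefore
\[
\log Z(u^+)-\log Z(u)\le\frac1\mu\sum_i\log(\mu\ell_i)\le-\frac{|g|^2}{2\mu}.
\]
The claim follows because $\log Z\ge f_0(\xi_*)$. In particular $g_k\to0$. The estimates below hold along the trajectory for large $k$.

\emph{Step 2: the weights within blocks converge.} Let $p=\Pr(\alpha_B\ne0)$. Since $\alpha(v_1)\ge1$ for all $\alpha\in\sA$, \eqref{eq:gy} with $y'=v_1$ gives $p=O(|g|)$. The projection of $g$ onto $\Xi$ is that of $\E\one_B$, while $\nabla f_0(\xi)$ is the projection of $\E[\one_B\mid\alpha_B=0]$. The two differ by $O(p)$. Thus $\nabla f_0(\xi)=O(|g|)$, and \eqref{eq:errorbound} gives
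\begin{equation}\label{eq:xi}
\xi^{(k)}=\xi_*+O(|g_k|).
\end{equation}

\emph{Step 3: the block means follow a gradient flow.} Define $G$ as in Lemma~\ref{lem:flow}, with $\kappa_\alpha=Z_\alpha(\xi_*)/Z_0(\xi_*)$. By \eqref{eq:Z} and \eqref{eq:xi}, for $\alpha\in\sA$,
\[
\Pr(\alpha_B=\alpha)=(1-p)\frac{Z_\alpha(\xi)}{Z_0(\xi)}e^{-\alpha(y)}=\kappa_\alpha e^{-\alpha(y)}\big(1+O(|g|)\big).
\]
Hence $G(y)=O(|g|)$ and $\Pr(\alpha_B=\alpha)=\kappa_\alpha e^{-\alpha(y)}+O(|g|^2)$. Averaging the update over a block gives
\[
y_a^+-y_a=-\frac1{|a|}\sum_{i\in a}\log(1+\mu g_i)=-\frac1{r_a}\sum_{i\in a}g_i+O(|g|^2).
\]
By \eqref{eq:gy}, for each fixed $y'$ we get $\langle y^+-y,y'\rangle=\sum_\alpha\kappa_\alpha e^{-\alpha(y)}\alpha(y')+O(|g|^2)$. With the gradient taken in the inner product of $H_1$, this says that
\[
y^{(k+1)}=y^{(k)}-\nabla G(y^{(k)})+O(|g_k|^2).
\]
Interpolate linearly between integer times. On $[k,k+1]$ we have $y(t)-y^{(k)}=O(|g_k|)$, so
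\[
\nabla G(y(t))-\nabla G(y^{(k)})=O\big(G(y^{(k)})\,|g_k|\big)=O(|g_k|^2).
\]
By Step 1, $y(t)$ is an approximate trajectory of $G$. Lemmas~\ref{lem:flow} and~\ref{lem:bases}(a), together with \eqref{eq:xi}, finish the proof.
\end{proof}

\subsection{Theorem~\ref{thm:rate}(a): several layers}
\begin{proof}
Let $\bar\Phi$ be the map $\Phi$ of the data $(\bar x_i)_{i\in E}$. The spaces $U_t$ are orthogonal, so $\bar\Phi$ acts on each layer separately. Put $\psi_i(k)=\log\phi_a(k)$ for $i\in a$. By Section~\ref{sec:one}, $u^{(k)}-\psi(k)$ converges for every exact trajectory of $\bar\Phi$.

We claim that for any sequence with $u^{(k)}=\psi(k)+O(1)$,
\begin{equation}\label{eq:decouple}
\Phi(u^{(k)})-\bar\Phi(u^{(k)})=O(e^{-ck}).
\end{equation}
Let $\Delta_k=\sum_t\mu_t^{-k/2}\Pi_{U_t}$. For $i\in E_t$,
\[
\mu_t^{k/2}\Delta_kx_i=\bar x_i+\sum_{t'<t}(\mu_t/\mu_{t'})^{k/2}\Pi_{U_{t'}}x_i=\bar x_i+O(e^{-ck}),\qquad \mu_t^{k/2}\Delta_k\bar x_i=\bar x_i .
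\]
Invertible linear maps preserve leverages. So the leverages that enter $\Phi$ and $\bar\Phi$ are those of the vectors $\bar x_i+O(e^{-ck})$ and $\bar x_i$ respectively, with the common weights $\omega_i=\exp(u_i^{(k)})\mu_t^{-k}$. These weights and the eigenvalues of $\sum\omega_i\bar x_i\bar x_i^T$ lie in $[k^{-C},k^C]$ for large $k$. The logarithms of the leverages therefore differ by $O(k^{C}e^{-ck})$, which proves \eqref{eq:decouple}.

By \eqref{eq:decouple}, an exact trajectory of $\bar\Phi$ is an approximate trajectory of $\Phi$. By Lemma~\ref{lem:compare}, the true sequence $\log w^{(k)}$ is then $\psi(k)+O(1)$. By \eqref{eq:decouple} again, it is an approximate trajectory of $\bar\Phi$. The second part of Lemma~\ref{lem:compare} shows that $\log w^{(k)}-\psi(k)$ converges.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rate}(b),(c)}
\begin{proof}
Let $E_*$ be the union of the blocks with $\phi_a=\phi_{(1)}$. These are the blocks that span $L(\sX)$. Since $a<b$ implies $v_1(a)\ge v_1(b)+1$, they are minimal blocks of the first layer. Thus $E_*$ is tight, $E_*=\{i:x_i\in L(\sX)\}$, and $L(\sX)$ is densest and is a direct sum of minimal densest subspaces. Dividing the weights by $\phi_{(1)}(k)$ and using Theorem~\ref{thm:rate}(a), we obtain
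\[
\Sigma^{(k)}\to\hat\Sigma=\sum_{i\in E_*}\hat w_ix_ix_i^T,\qquad\hat w_i>0 .
\]
Hence $\im\hat\Sigma=L(\sX)$.

For $i\in E_*$, the leverage $\ell_i(u^{(k)})=w_i^{(k)}/w_i^{(k+1)}$ tends to $1/\mu$. By \eqref{eq:lev}, the leverages of $\hat w$ are at most $1/\mu$. Their sum is $\rk E_*=|E_*|/\mu$, so
\begin{equation}\label{eq:fixed}
\hat w_i\,x_i^T\hat\Sigma^+x_i=1/\mu\qquad(i\in E_*).
\end{equation}
This is Tyler's fixed point equation inside $L(\sX)$. Under \eqref{eq:simple}, $L_*$ is the only minimal densest subspace, so $L(\sX)=L_*$. Its proper subspaces have smaller density, so the fixed point is unique. This proves Theorem~\ref{thm:main}.

The blocks whose $\phi_a$ grows at least as fast as $\phi_{(n)}$ consist of some initial layers and a down-set of the next layer. The same is true of the blocks whose $\phi_a$ grows strictly faster. By \eqref{eq:rank}, the first collection has rank at least $n$ and the second has rank at most $n-1$. Weyl's inequalities give $\lambda_n(M(u^{(k)}))\asymp\phi_{(n)}(k)$, which proves (b).

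Finally, $\Pi_{L(\sX)^\perp}x_i\neq0$ exactly when $i\notin E_*$, and the fastest growing weights of such points have order $\phi_{(d+1)}$. So (a) gives the asymptotics of the trace in (c), and also $\|\Pi_{L(\sX)^\perp}\Sigma^{(k)}\|=O(\phi_{(d+1)}/\phi_{(1)})$. Now apply \eqref{eq:angle}.
\end{proof}

\subsection{Stability of subspace recovery}
Call $\sX'=(x_i')$ an \emph{$\eps$-perturbation} of $\sX$ if $|x'_i-x_i|\le\eps$ for all $i$. For small $\eps$, Theorem~\ref{thm:main} applies to $\sX'$, however degenerate it is. Let $\hat\Sigma(\sX')$ denote its limit, from any initialization. We say that $L_*$ is \emph{stably recovered} if, whenever $\sX_n\to\sX$, every accumulation point of $\hat\Sigma(\sX_n)$ has range $L_*$.

\begin{thm}\label{thm:stable}
Let $N>D$ and $0<d=\dim L_*<D$. Then $L_*$ is stably recovered if and only if
\begin{align}
|\sX\cap L|&<\tfrac ND\dim L&&\text{for every nonzero subspace }L\not\supset L_*,\label{eq:S1}\\
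|(\sX\cap L)\setminus L_*|&\le\tfrac ND(\dim L-d)&&\text{for every subspace }L\supset L_* .\label{eq:S2}
\end{align}
Suppose that these conditions hold. Let $h\ge0$ be the largest number of subspaces in a chain $L_*\subsetneq L^1\subsetneq\dots\subsetneq L^h$ with equality in \eqref{eq:S2}, not counting $L_*$. There are $c,C,\eps_0>0$, depending only on $\sX$, such that for $0<\eps<\eps_0$ and every $\eps$-perturbation $\sX'$,
\[
\lambda_d(\hat\Sigma(\sX'))\ge c,\qquad
\tr\big(\Pi_{L_*^\perp}\hat\Sigma(\sX')\big)\le C\eps^{2/(h+1)},\qquad
\|\Pi_{L'}-\Pi_{L_*}\|\le C\big(\eps+\eps^{2/(h+1)}\big).
\]
Here $L'$ is the span of the top $d$ eigenvectors of $\hat\Sigma(\sX')$. For each $h$ there are data for which the exponent in the trace bound is attained.
\end{thm}

The stability result \cite[Theorem 3.1]{Zhang} is a sufficient condition, with constants that do not depend on $N$. The constants above depend on the data, but the condition is exact. We prove Theorem~\ref{thm:stable} in Section~\ref{sec:stableproof}, except for its last sentence, which is proved in Section~\ref{sec:noiseex}.

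\section{Examples}\label{sec:examples}
\subsection{The previously known cases}
Assume the hypotheses of \cite[Theorem 1.1]{Zhang}, with $N_1$ inliers and $N_0$ outliers. Put $\nu_1=N_1/d$ and $\nu_0=N_0/(D-d)$, so that $\nu_1>N/D>\nu_0\ge1$. By general position, a subspace $L$ contains at most $\nu_0(\dim L-\dim(L\cap L_*))$ outliers. If $L\not\supset L_*$, it also contains at most $\dim(L\cap L_*)$ inliers. Hence $L_*$ is the only densest subspace, and \eqref{eq:S1}--\eqref{eq:S2} hold with $h=0$. The outliers form a second layer with no comparable blocks. All $v_j$ vanish, and
\[
\tr(\Pi_{L_*^\perp}\Sigma^{(k)})\sim C(\nu_0/\nu_1)^k .
\]
In the critical case of \cite{LZ} there are two blocks $a<b$, with $v_1(a)-v_1(b)=1$ and $m=1$. This gives the rate $1/k$ of \cite{Holmes}.

\subsection{Ties and slow convergence}
Every finite poset $P$ occurs as a poset of blocks. In $\R^P$, take the points
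\begin{equation}\label{eq:realize}
e_b\quad\text{and}\quad -e_b+\sum_{a<b}e_a\qquad(b\in P).
\end{equation}
Each of the two families is a basis, so a $j$-dimensional subspace contains at most $2j$ points. Equality holds exactly for the spaces $\spn\{e_b:b\in I\}$ with $I$ a down-set. Thus there is one layer, the blocks are the pairs \eqref{eq:realize}, their order is that of $P$, and every $r_b$ equals $1$.

Let $P=\{1,2,3\}$ with the single relation $1<3$. The first two coordinate axes are both densest. Here $v_1=(\frac12,0,-\frac12)$ and $m=1$. The iteration recovers the first axis from every initialization, with $\lambda_2(\Sigma^{(k)})\asymp k^{-1/2}$.

Next let $P_0$ be a point, and let $P_m=\{0,1\}\times P_{m-1}$. The only strict relations of $P_m$ are $(0,a)<(1,b)$ for $a\le b$ in $P_{m-1}$, and they are all covers. The poset $P_2$ is the zigzag of \cite[Section 2.2]{HKKP}, and the idea of doubling a graph to deepen the recursion also comes from that paper. Writing $a\in P_m$ as $(a_1,\dots,a_m)\in\{0,1\}^m$, we claim that $v_j(a)=\frac12-a_j$ for $j\le m$.

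The vector $\frac12-a_1$ has the least norm under the disjoint constraints from $(0,a)<(1,a)$, and it satisfies every constraint with equality. So it is $v_1$. A multiplier is a nonnegative matrix $(\theta_{ab})$, supported on $a\le b$, all of whose row and column sums are $\frac12$. Such a triangular matrix is diagonal. Hence $H_2$ consists of the functions on $P_{m-1}$, with the inner product doubled, and $R_2$ consists of the covers of $P_{m-1}$. The claim follows by induction.

Thus for $2^{m+1}$ points in dimension $2^m$, the iteration recovers the line $L_*=\R e_{(0,\dots,0)}$, and
\[
\tr(\Pi_{L_*^\perp}\Sigma^{(k)})\sim\frac{C}{\log_{m-1}k}\qquad(m\ge2).
\]
Adding one point on a new coordinate axis changes neither the first layer nor this rate, and it makes the inlier fraction strictly larger than $d/D$. So these slow rates also occur above the threshold.

\subsection{Robustness to noise}\label{sec:noiseex}
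Put five, four and one points on the three axes of $\R^3$. The first axis is the only densest subspace, so it is recovered. It is not stably recovered, because the second axis violates \eqref{eq:S1}.

We now show that the exponent in Theorem~\ref{thm:stable} is attained. For $h=0$, rotate the data so that $L_*$ moves by an angle of order $\eps$. For $h\ge1$, let $D=h+1$ and take the points $e_j$ and $e_j+e_{j-1}$, $1\le j\le D$, where $e_0=0$. As above, the largest density is $2=N/D$, and it is attained exactly by the spaces $\spn\{e_1,\dots,e_j\}$. So $L_*=\R e_1$ satisfies \eqref{eq:S1}--\eqref{eq:S2} with this value of $h$.

Perturb the data by setting $e_0=\eps e_D$, and let $\delta=\eps^{1/D}<1$. The map $e_j\mapsto\delta^{1-j}e_j$ sends the new points to multiples of $e_j$ and $e_j+\delta e_{j-1}$, with indices modulo $D$. Both families are bases, and a proper coordinate subspace of dimension $j\ge1$ contains fewer than $j$ points of the second family. So every proper nonzero subspace has density less than $2$. Tyler's M-estimator of the transformed data is therefore unique. It is invariant under the cyclic shift, so its diagonal is constant. Transforming back, the diagonal of $\hat\Sigma(\sX')$ is proportional to $(1,\delta^2,\delta^4,\dots)$, and
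\[
\tr\big(\Pi_{L_*^\perp}\hat\Sigma(\sX')\big)\sim\delta^2=\eps^{2/(h+1)}\qquad(\eps\to0).
\]

\section{Discussion}\label{sec:discussion}
We have determined, for every finite spanning data set, the subspace that Tyler's iteration recovers, the rate of recovery, and whether recovery is stable. All three answers are governed by the ranks of subsets of the data.

The results are asymptotic. The constants in Theorem~\ref{thm:rate} depend on the data and on the initialization, and those in Theorem~\ref{thm:stable} depend on the data. It would be useful to bound them under random models. It also remains to find the exact noise exponent of each individual data set, since we have shown only that $2/(h+1)$ is the worst case for a given $h$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:bases}}
\begin{proof}
We start with (b). Order the blocks by a linear extension of $P$, and order each block by decreasing $\xi_i$. Renumber the points accordingly, and let $J_n=\{1,\dots,n\}$. Keeping each point that increases the rank gives a basis $B$ with $|B\cap J_n|=\rk J_n$ for all $n$. By \eqref{eq:rank}, $|B\cap a|=r_a$ for all $a$, so $\alpha_B=0$. Summation by parts gives
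\[
\xi(B)=(\one_B-\one/\mu)\cdot\xi=\sum_{n=1}^{N-1}(\xi_n-\xi_{n+1})(\rk J_n-n/\mu).
\]
If $n$ ends a block, the second factor is zero. Otherwise $J_n$ is not tight, so the second factor is positive, and the first is nonnegative. A nonzero $\xi\in\Xi$ is nonconstant on some block, so the sum is positive.

For (a), let $b$ cover $a$ and put $I=\{b':b'<b\}\setminus\{a\}$. The sets $I$, $I\cup a$ and $I\cup a\cup b$ are tight, while $I\cup b$ is not. Hence $\rk(I\cup b)\ge\rk I+r_b+1$. As in (b), choose a basis of $I$ with $r_{b'}$ points from each of its blocks $b'$. Add $r_b$ points of $b$ that are independent modulo $\spn(I\cup a)$. By the rank inequality, one more point of $b$ can be added without losing independence. The chosen points and $a$ together span $\spn(I\cup a\cup b)$, so $r_a-1$ points of $a$ complete a basis of that space. Continue through the remaining blocks $b'$ in the order of a linear extension, taking $r_{b'}$ points from each. The resulting basis has $\alpha_B(y)=y_a-y_b$. Thus $R_1\subset\sA$.

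Now let $B$ be any basis, and let $n_a=r_a-|B\cap a|$. These integers sum to zero, and by \eqref{eq:rank} their sum over any down-set is nonnegative. Form a bipartite graph with $|n_b|$ copies of each $b$ with $n_b<0$ on one side, and $n_a$ copies of each $a$ with $n_a>0$ on the other. Join two copies when $a<b$. For a set of blocks on the first side, the inequality for the down-set that they generate gives Hall's condition. So there is a perfect matching. It writes $\alpha_B$ as a sum of forms $y_a-y_b$ with $a<b$, and each of these is a sum of elements of $R_1$.

Consequently $\sA$ and $R_1$ define the same feasible set in \eqref{eq:qp}, and so the same $v_1$. A sum of two or more elements of $R_1$ is at least $2$ at $v_1$. The set $Q_1$ is therefore the same, and so is the rest of the recursion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}
\begin{proof}
We use induction on $m$. If $m=0$, then $G=0$ and $\dot y$ is integrable. Let $m\ge1$, and let $\theta$ be a multiplier with support $S_1$. Write $z=p+q$, with $p\in H_2^\perp$ and $q\in H_2$, and define
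\[
K(z)=\langle v_1,z\rangle+\sum_{\alpha\in Q_1}\kappa_\alpha e^{-\alpha(z)}=K_0(p)+\sum_{\alpha\in R_2}\kappa_\alpha e^{-\alpha(z)},
\]
where $K_0(p)=\sum_{\alpha\in S_1}\big(\theta_\alpha\alpha(p)+\kappa_\alpha e^{-\alpha(p)}\big)$. The map $p\mapsto(\alpha(p))_{\alpha\in S_1}$ is injective on $H_2^\perp$, and $\theta_\alpha>0$ on $S_1$. So $K_0$ is coercive with positive definite Hessian. Let $p_*$ be its minimizer.

Let $z(s)$ be an exact trajectory of $K$, and put $\chi(s)=|\nabla K(z(s))|$. Since $K$ is bounded below, $\chi^2$ is integrable. Since $\chi$ is nonincreasing, it tends to zero. As $v_2\in H_2$,
\[
\sum_{\alpha\in R_2}\kappa_\alpha e^{-\alpha(z)}\le\sum_{\alpha\in R_2}\kappa_\alpha e^{-\alpha(z)}\alpha(v_2)=-\langle\nabla K(z),v_2\rangle=O(\chi).
\]
Hence $\nabla K_0(p)=O(\chi)$, and $p=p_*+O(\chi)$ by \eqref{eq:errorbound}. Projecting the flow onto $H_2$ and using both estimates, we get
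\[
q'=-\nabla\tilde G(q)+O(\chi^2),\qquad\text{where }\tilde G(q)=\sum_{\alpha\in R_2}\kappa_\alpha e^{-\alpha(p_*)}e^{-\alpha(q)}\text{ on }H_2 .
\]
The family $R_2$ on $H_2$ generates $v_2,\dots,v_m$. By the induction hypothesis,
\begin{equation}\label{eq:zexp}
z(s)-\sum_{j=2}^mv_j\log_{j-1}s\quad\text{converges}.
\end{equation}
By Lemma~\ref{lem:compare}, \eqref{eq:zexp} holds for every approximate trajectory of $K$.

Now let $z(s)=O(\log s)$ be any locally absolutely continuous curve. Put $s=\log t$ and $y(t)=v_1s+z(s)$. Then
\[
t\big(\dot y+\nabla G(y)\big)=z'+\nabla K(z)-\sum_{\alpha\in\sA\setminus Q_1}\kappa_\alpha e^{-(\alpha(v_1)-1)s-\alpha(z)}\,\nabla\alpha .
\]
The last sum is $O(e^{-cs})$, and $dt=t\,ds$. So, for such curves, $y$ is an approximate trajectory of $G$ if and only if $z$ is an approximate trajectory of $K$.

Taking an exact $z$ gives one approximate trajectory of $G$ of the form $v_1\log t+O(\log\log t)$. By Lemma~\ref{lem:compare}, every approximate trajectory $y$ of $G$ has this form. The corresponding $z$ is then an approximate trajectory of $K$, and \eqref{eq:zexp} is the assertion of the lemma.
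\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{sec:stableproof}
Write $\gamma=N/D>1$, $\Pi=\Pi_{L_*}$ and $\Pi^\perp=I-\Pi$. The words inlier and outlier refer to the unperturbed points. Call a weight vector $w\ge0$ \emph{admissible} for a data set if $\sum w_ix_ix_i^T$ has trace one and all leverages are at most $1/\gamma$. We use three facts.
\begin{itemize}
\item By \eqref{eq:fixed}, $\hat\Sigma(\sX')$ is given by weights that are admissible for $\sX'$.
\item Admissible weights of data near $\sX$ are bounded. By \eqref{eq:lev}, admissibility is preserved when the data and the weights converge.
\item The support $S$ of admissible weights satisfies $|S|\ge\gamma\rk S$, because the leverages sum to $\rk S$.
\end{itemize}

\subsubsection{Sufficiency and the error bounds}
\begin{proof}
Assume \eqref{eq:S1}--\eqref{eq:S2}. Let $\Sigma'=\hat\Sigma(\sX')=\sum w_ix_i'x_i'^T$, with $w$ admissible. Number the outliers $1,\dots,N_0$ so that their weights $\tau_j=w_j$ are nonincreasing, and put $\tau_{N_0+1}=0$. Let $W_j=L_*+\spn\{x_1,\dots,x_j\}$ and $\rho_j=\dim W_j-d$. By \eqref{eq:S2}, $j\le\gamma\rho_j$. Call $j$ \emph{critical} if equality holds. The critical $W_j$ form a strictly increasing chain with equality in \eqref{eq:S2}, so there are at most $h$ critical indices. Let $j_1$ be the first one, if there is one. We claim that
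\begin{equation}\label{eq:gaps}
\tau_j\le C(\tau_{j+1}+\eps^2)\ \text{ for noncritical }j,\qquad
\tau_{j_1}\tau_j\le C(\tau_{j+1}+\eps^2)\ \text{ for critical }j .
\end{equation}

Put $\eta=\tau_{j+1}+\eps^2$. We may assume that $\eta\le\tau_j$, since otherwise \eqref{eq:gaps} follows from the boundedness of the weights. Let $Y=\sum_{i\le j}w_ix_i'x_i'^T$. The perturbed inliers are within $\eps$ of $L_*$, and the remaining outliers have weight at most $\tau_{j+1}$. Hence
\[
\Sigma'-Y\preceq\Gamma:=C_0(\Pi+\eta\Pi^\perp)
\]
for a constant $C_0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Gamma^{-1/2}Y\Gamma^{-1/2}$. The vectors $\Pi^\perp x_i$, $i\le j$, have rank $\rho_j$. So compression to $L_*^\perp$ gives $\sigma_{\rho_j}\ge c\tau_j/\eta$ for small $\eps$. Summing the first $j$ leverages, we obtain
\begin{equation}\label{eq:count}
\frac j\gamma\ge\tr\big(Y(Y+\Gamma)^{-1}\big)=\sum_n\frac{\sigma_n}{1+\sigma_n}\ge\rho_j-\frac{C\eta}{\tau_j}+\frac{\sigma_{\rho_j+1}}{1+\sigma_{\rho_j+1}} .
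\end{equation}
If $j$ is not critical, then $\rho_j-j/\gamma\ge1/N$, and \eqref{eq:gaps} follows.

If $j$ is critical, then by \eqref{eq:count} it suffices to show that $\sigma_{\rho_j+1}\ge c\tau_{j_1}$. The points $x_1,\dots,x_{j_1}$ have rank greater than $\rho_{j_1}$. Otherwise their span would meet $L_*$ trivially and have density at least $\gamma$, contrary to \eqref{eq:S1}. Choose an independent set $J_1$ of $\rho_{j_1}+1$ of these points. Choose a set $J_2\subset\{1,\dots,j\}$ of $\rho_j-\rho_{j_1}$ points that are independent modulo $W_{j_1}$. Then $J=J_1\cup J_2$ is independent and has $\rho_j+1$ elements. For $z=\sum_{i\in J}\beta_ix'_i$ and small $\eps$,
\[
|\beta|\le C|z|\le C|\Gamma^{-1/2}z|,\qquad
|\beta_{J_2}|\le C\big(|\Pi^\perp z|+\eps|\beta|\big)\le C\sqrt\eta\,|\Gamma^{-1/2}z| .
\]
The second estimate comes from measuring the distance from $\sum\beta_ix_i$ to $W_{j_1}\supset L_*$. Therefore
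\[
\sum_{i\in J}\frac{\beta_i^2}{w_i}\le C\Big(\frac1{\tau_{j_1}}+\frac\eta{\tau_j}\Big)|\Gamma^{-1/2}z|^2\le\frac{C}{\tau_{j_1}}|\Gamma^{-1/2}z|^2 .
\]
So the matrix with columns $\sqrt{w_i}\,\Gamma^{-1/2}x_i'$, $i\in J$, has smallest singular value at least $c\sqrt{\tau_{j_1}}$. This gives $\sigma_{\rho_j+1}\ge c\tau_{j_1}$ and proves \eqref{eq:gaps}.

Let $\tilde\tau_j=\tau_j+\eps^2$. By \eqref{eq:gaps}, $\tilde\tau_j\le C\tilde\tau_{j+1}$ at noncritical indices, and $\tau_{j_1}\tilde\tau_j\le C\tilde\tau_{j+1}$ at critical ones. If there is no critical index, then $\tau_1\le C\eps^2$. If there are $h'\ge1$ of them, then chaining these inequalities gives $\tau_{j_1}^{h'+1}\le C\eps^2$ and $\tau_1\le C\tilde\tau_{j_1}$. In both cases $\tau_1\le C\eps^{2/(h+1)}$. Consequently
\[
\tr(\Pi^\perp\Sigma')\le C(\eps^2+\tau_1)\le C\eps^{2/(h+1)},\qquad\|\Pi^\perp\Sigma'\|\le C\big(\eps+\eps^{2/(h+1)}\big).
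\]

As $\eps\to0$, any accumulation point of the weights is admissible for $\sX$ and is supported on inliers. Its support spans a subspace of density at least $\gamma$, which must be $L_*$ by \eqref{eq:S1}. So $L_*$ is stably recovered. By compactness, $\lambda_d(\Sigma')\ge c$ for small $\eps$, and \eqref{eq:angle} gives the bound on $L'$.
\end{proof}

\subsubsection{Necessity}
For $F\subset E$, call a perturbation \emph{$F$-generic} if it fixes the points of $F$ and its rank function is
\[
\rk'A=\min\big(D,\ \rk(A\cap F)+|A\setminus F|\big).
\]
Arbitrarily small $F$-generic perturbations exist: place the other points one at a time, avoiding the proper subspaces spanned by points already placed. Call $F$ \emph{sparse} if $|A|<\gamma\rk A$ for every nonempty $A\subset F$ with $\rk A<D$.

\begin{lemma}\label{lem:generic}
Let $w$ be admissible for an $F$-generic perturbation. If $F$ is sparse, then all $N$ leverages equal $1/\gamma$. If $F$ is not sparse, then $w$ is supported in $F$.
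\end{lemma}
\begin{proof}
Let $S$ be the support of $w$. Each point of $S$ is in the span of the others, since otherwise its leverage would be $1$. If $\rk'S<D$, genericity then forces $S\subset F$, and $|S|\ge\gamma\rk S$ shows that $F$ is not sparse. So the lemma holds in this case.

If $\rk'S=D$, then $D=\sum\ell_i\le|S|/\gamma$, so $S=E$ and all leverages equal $1/\gamma$. Suppose in addition that $F$ is not sparse, as witnessed by $A$. By \eqref{eq:marginal}, $\E|B\cap A|=|A|/\gamma\ge\rk A$, so every basis has exactly $\rk A$ points in $A$. Thus the spans of $A$ and of $E\setminus A$ are complementary, and $\rk'(E\setminus A)<D$. By genericity, a point outside $F$ would lie outside the span of the rest of $E\setminus A$, and hence outside the span of all the other points. This is impossible, so $F=E$.
\end{proof}

\begin{proof}[Proof of necessity]
Assume that $L_*$ is stably recovered. If $L$ violates \eqref{eq:S1}, then $F=\{i:x_i\in L\}$ is not sparse. By Lemma~\ref{lem:generic}, the limits for $F$-generic perturbations have range in $L$, and so do their accumulation points. This contradicts $L\not\supset L_*$.

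To prove \eqref{eq:S2}, let $L\supset L_*$ and let $T$ be the set of outliers in $L$. The set $T$ is sparse, since otherwise Lemma~\ref{lem:generic} would give an accumulation point supported on outliers. The set of inliers is not sparse, because $L_*=L(\sX)$ is densest. Add inliers to $T$ one at a time. We obtain a sparse set $F\supset T$ and an inlier $i_0$ such that $F^+=F\cup\{i_0\}$ is not sparse.

Take an $F^+$-generic perturbation within $1/n$ of $\sX$. An arbitrarily small move of $x_{i_0}$ makes it $F$-generic. As this move tends to zero, the total admissible weight outside $F^+$ tends to zero, by Lemma~\ref{lem:generic} and compactness. Hence there are $F$-generic $\sX_n\to\sX$ such that the weights $w_n$ of $\hat\Sigma(\sX_n)$ converge, along a subsequence, to a vector $w$ that is admissible for $\sX$ and supported in $F^+$.

By stability, $M=\sum w_ix_ix_i^T$ has range $L_*$. So $w$ vanishes on $T$, and $Y_n=\sum_{i\in T}w_{n,i}x_ix_i^T$ tends to $0$. By \eqref{eq:lev} applied to $i_0$,
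\[
\sum_{i\in F\setminus T}w_ix_ix_i^T\succeq(1-1/\gamma)M .
\]
The points of $F\setminus T$ are unmoved and lie in $L_*$. Therefore $\hat\Sigma(\sX_n)\succeq M_n:=Y_n+c\Pi$ for a fixed $c>0$ and all large $n$, and $L_*\subset\im M_n\subset L$. Since $F$ is sparse, Lemma~\ref{lem:generic} and \eqref{eq:lev} give
\[
\frac{|T|}{\gamma}=\tr\big(Y_n\hat\Sigma(\sX_n)^{-1}\big)\le\tr(Y_nM_n^+)=\operatorname{rank}M_n-c\tr(\Pi M_n^+)\le\dim L-\frac{cd}{c+\|Y_n\|}.
\]
Letting $n\to\infty$ gives \eqref{eq:S2}.
\end{proof}

\end{document}
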